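# Matrix ALPS Converges up to Restricted Isometry Constant 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit Matrix ALPS I, the tuning-free hard thresholding method of Kyrillidis and Cevher for low-rank recovery. Their convergence theorem requires $\delta_{3k}<0.1235$. For the algorithm with column projections, the form they use in practice, we prove global linear convergence and stability to noise whenever $\delta_{3k}\le 1/2$. We also give an instance with $\delta_{3k}<0.586$ on which it stalls, so our constant is within 15% of the best possible. For two-sided projections, we obtain the smaller improvement $\delta_{3k}\le0.16$. Finally, we prove convergence of Matrix ALPS II with adaptive momentum, which those authors left open.

**Keywords:** affine rank minimization · hard thresholding · exact line search · restricted isometry property

## 1 Introduction

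We study the affine rank minimization (ARM) problem.

**The ARM Problem:** *An unknown matrix $X^*\in\mathbb R^{m\times n}$ of rank at most $k$ is measured through a known linear map $\mathcal A$, giving $y=\mathcal AX^*+\varepsilon\in\mathbb R^p$. Estimate $X^*$ up to an error proportional to the noise $\varepsilon$.*

Guarantees for this problem are usually stated through the rank restricted isometry constants $\delta_r$ of $\mathcal A$ (Section 2.2).

### 1.1 Two families of recovery guarantees

**Convex relaxations:** Nuclear norm minimization [2] succeeds when $\delta_{tk}<\sqrt{(t-1)/t}$ with $t\ge4/3$, and this is sharp [3]. It offers no control of the rank of the intermediate iterates.

**Hard thresholding methods:** One group of these methods uses a fixed step size, which must match the scale of $\mathcal A$. Singular Value Projection converges for $\delta_{2k}<1/3$ [4]. For sparse vectors, unit-step iterative hard thresholding converges for $\delta_{3k}<(\sqrt5-1)/2$ [5].

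The other group uses line searches or least squares and needs no such calibration. The published conditions for this group are as follows.

| Method | Signal | Condition |
|---|---|---|
| Matrix ALPS I [1] | matrix | $\delta_{3k}<0.1235$ |
| Normalized IHT [6] | matrix | $\delta_{3k}<1/5$ |
| ADMiRA instance [1] | matrix | $\delta_{3k}<0.2267$ |
| Riemannian gradient descent [7] | matrix | $\delta_{3k}\le\sigma_k(X^*)/(12\sqrt k\,\sigma_1(X^*))$ |
| Subspace Pursuit [8, 9] | vector | $\delta_{3k}<0.4859$ |
| CoSaMP [5] | vector | $\delta_{4k}<0.5102$ |

### 1.2 Contributions

**A fourfold larger isometry constant:** Matrix ALPS I converges for $\delta_{3k}\le1/2$ (Theorem 1). To our knowledge, this exceeds every published constant of order $3k$ in the second group, for vectors as well as matrices. In [1], the de-bias step makes the condition worse. In our analysis it supplies part of the contraction.

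**A nearby obstruction:** The algorithm can fail with $\delta_{3k}<0.586$ (Theorem 2). Hence no analysis of it can reach the order-$3k$ constants of convex relaxation or of unit-step hard thresholding.

**Adaptive momentum:** Matrix ALPS II, with its momentum chosen by exact line search, converges for $\delta_{4k}\le0.28$ (Theorem 4).

Sections 2 and 3 fix the notation and the algorithms. Section 4 collects three tools, and Sections 5 and 6 state the guarantees. Section 7 concludes. All proofs are in the Appendix.

## 2 Basic Definitions and Properties

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and set
$$f(X)=\|y-\mathcal AX\|^2,\qquad G(X)=\mathcal A^*(y-\mathcal AX)=-\tfrac12\nabla f(X).$$
The orthogonal projector onto the row space of $X^*$ is $\Pi$, and $\Pi^\perp=I-\Pi$. Both act on the right.

### 2.1 Truncation and subspace projections

Let $\mathcal P_k(Y)$ be a rank-$k$ truncated SVD of $Y$, with ties broken arbitrarily. Let $\operatorname{col}Y$ be the column space of $Y$.

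Two subspace projections appear in [1]. For subspaces $\mathcal U\subseteq\mathbb R^m$ and $\mathcal V\subseteq\mathbb R^n$, the *column projection* is $Y\mapsto P_{\mathcal U}Y$, and the *two-sided projection* is
$$Y\mapsto P_{\mathcal U}Y+YP_{\mathcal V}-P_{\mathcal U}YP_{\mathcal V}.\tag{1}$$

The derivations in [1] are stated for (1), while the main experiments use column projections. The rank counts in those derivations, namely $k$ for the iterates and $2k$ for the active subspace, hold for column projections but not for (1). We therefore use column projections throughout and treat (1) separately in Section 5.3.

### 2.2 Restricted isometry

The constant $\delta_r$ is the least $\delta\ge0$ such that
$$(1-\delta)\|Y\|^2\le\|\mathcal AY\|^2\le(1+\delta)\|Y\|^2\quad\text{whenever }\operatorname{rank}Y\le r.$$

## 3 The algorithms at a glance

Let $\operatorname{line}(X,d)$ be the minimizer of $f$ on $X+\mathbb Rd$, with $\operatorname{line}(X,0)=X$. If $d\neq0$ is an orthogonal projection of $G(X)$, this point is $X+\mu d$ with $\mu=\|d\|^2/\|\mathcal Ad\|^2$.

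**Algorithm 1 (Matrix ALPS I [1]).** Start from $X(0)$ of rank at most $k$, by default zero, and set $\mathcal X_0=\operatorname{col}X(0)$. Repeat:

1. *Subspace expansion:* $\mathcal D_i=\operatorname{col}\mathcal P_k\big(P_{\mathcal X_i^\perp}G(X(i))\big)$ and $\mathcal S_i=\mathcal X_i\oplus\mathcal D_i$.
2. *Gradient step:* $V(i)=\operatorname{line}\big(X(i),P_{\mathcal S_i}G(X(i))\big)$.
3. *Truncation:* $W(i)=\mathcal P_k(V(i))$ and $\mathcal W_i=\operatorname{col}W(i)$.
4. *De-bias:* $X(i+1)=\operatorname{line}\big(W(i),P_{\mathcal W_i}G(W(i))\big)$ and $\mathcal X_{i+1}=\mathcal W_i$.

Here $\mathcal X_{i+1}=\operatorname{col}X(i+1)$ unless Step 4 lowers the rank. In that case the leading singular subspace is not unique, and we keep $\mathcal W_i$.

**Algorithm 2 (Matrix ALPS II with adaptive momentum [1]).** Start from $Q(0)=X(0)=0$ and $\mathcal Q_0=\{0\}$. Run Steps 1–3 with $(Q(i),\mathcal Q_i)$ in place of $(X(i),\mathcal X_i)$. Then set $X(i+1)=W(i)$ and
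$$Q(i+1)=\operatorname{line}\big(X(i+1),X(i+1)-X(i)\big),\qquad \mathcal Q_{i+1}=\operatorname{col}X(i)+\operatorname{col}X(i+1).$$

Neither algorithm changes when $\mathcal A$ and $y$ are multiplied by the same positive number.

## 4 Ingredients of the analysis

The first lemma says that a line search can leave a large restricted gradient only if it has made substantial progress.

**Lemma 1 [De-bias step].** *Let $P$ be the orthogonal projector onto a space of matrices on which $l\|Y\|^2\le\|\mathcal AY\|^2\le L\|Y\|^2$, where $l>0$. Then $X^+=\operatorname{line}(W,PG(W))$ satisfies*
$$\|PG(X^+)\|^2\le(\sqrt L-\sqrt l)^2\big(f(W)-f(X^+)\big).$$

The next lemma is a matrix form of the usual comparison between missed and wrongly selected coordinates [8, 10].

**Lemma 2 [Subspace exchange].** *If $W=\mathcal P_k(Y)$ and $R=Y-W$, then*
$$\|R\|\le\|Y\Pi^\perp\|,\qquad \langle R\Pi^\perp,W\Pi^\perp\rangle=0,\qquad \|R\Pi\|\le\|W\Pi^\perp\|.$$

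The last lemma measures truncation error through $\mathcal A$. For $l=L$, it gives the golden ratio bound of [11, 5].

**Lemma 3 [Truncation in the measurement norm].** *Let $\eta,l,L>0$ satisfy $(1+\eta)L\le\eta^2l$. Suppose that*
$$\|\mathcal AR\|^2\le L\|R\|^2,\qquad \|\mathcal A(Z-R/\eta)\|^2\ge l\|Z-R/\eta\|^2,\qquad \|Z-R/\eta\|\ge\|R\|.$$
*Then $\|\mathcal A(Z+R)\|^2\le(1+\eta)\|\mathcal AZ\|^2$. The third hypothesis always holds when $Z=X^*-V$ and $R=V-\mathcal P_k(V)$.*

## 5 Convergence guarantees

### 5.1 Matrix ALPS I

Let $\delta=\delta_{3k}\le1/2$. In this subsection and its proofs, we multiply $\mathcal A$, $y$ and $\varepsilon$ by $\sqrt2$. Then
$$\|\mathcal AY\|^2/\|Y\|^2\in[2-2\delta,\,2+2\delta]\subseteq[1,3]\quad\text{for }1\le\operatorname{rank}Y\le3k.\tag{2}$$

For $\operatorname{col}X\subseteq\mathcal U$ with $\dim\mathcal U\le k$, define
$$\begin{aligned}\Psi(X,\mathcal U)&=\|\mathcal A(X^*-X)\|^2+\tfrac32\|P_{\mathcal U^\perp}X^*\|^2,\\ \Phi(X,\mathcal U)&=\Psi(X,\mathcal U)+\tfrac95\|P_{\mathcal U}\mathcal A^*\mathcal A(X^*-X)\|^2.\end{aligned}$$
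The three terms of $\Phi$ are the data error, the energy of $X^*$ outside the active subspace, and the gradient inside it. By (2),
$$\|X-X^*\|^2\le\Phi(X,\mathcal U)\le21\|X-X^*\|^2.\tag{3}$$

Write $\Phi_i=\Phi(X(i),\mathcal X_i)$ and $e_i=\|X(i)-X^*\|$. The key estimate treats Steps 1–3 together.

**Lemma 4 [Expansion, descent and truncation].** *There is an absolute constant $C_0$ such that*
$$\Psi(W(i),\mathcal W_i)\le\Phi_i-\Big(\tfrac1{70}+\tfrac{39}{16}(1-4\delta^2)\Big)e_i^2+C_0\|\varepsilon\|(e_i+\|\varepsilon\|).$$

Its proof follows de Klerk, Glineur and Taylor [12] in replacing an exact line search by two orthogonality relations and adding constraints with fixed multipliers.

By Lemma 1, the progress of Step 4 pays for the gradient term in $\Phi_{i+1}$. This gives our main result.

**Theorem 1 [Iteration invariant for Matrix ALPS I].** *Suppose $\delta=\delta_{3k}\le1/2$, and put*
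$$\rho=\Big(1-\frac1{2000}-\frac{1-4\delta^2}{10}\Big)^{1/2}<1.$$
*There are absolute constants $C$ and $\gamma$ such that Algorithm 1 satisfies $\Phi_{i+1}\le\rho^2\Phi_i+C\|\varepsilon\|^2$ and*
$$\|X(i)-X^*\|\le5\rho^i\|X(0)-X^*\|+\gamma\|\varepsilon\|\qquad\text{for all }i\ge0.$$

By scale invariance, it suffices that the largest and smallest values of $\|\mathcal AY\|^2/\|Y\|^2$ on matrices of rank at most $3k$ have ratio at most $3$. The condition of [1] corresponds to a ratio of about $1.28$.

The quantity that contracts at each step is $\Phi_i$; we do not claim this for the Frobenius error itself. We have not optimized $\rho$. Theorem 4 gives a faster rate for small $\delta$.

### 5.2 Limits of the guarantee

**Theorem 2 [Failure of Matrix ALPS I].** *Let $k\ge2$ and $m,n\ge k+1$. There are a rank-$k$ matrix $X^*$ and an operator with $\delta_r<0.586$ for every $r$ such that Algorithm 1, started from zero with $\varepsilon=0$, satisfies $X(i)=X(1)\ne X^*$ for all $i\ge1$.*

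The optimal constant for Algorithm 1 therefore lies in $[0.5,\,0.586)$.

### 5.3 Two-sided projections

Let $\mathcal T(Y)$ be the range of (1) when $\mathcal U$ and $\mathcal V$ are the column and row spaces of $\mathcal P_k(Y)$. Its elements have rank at most $2k$.

With two-sided projections, Step 2 searches along
$$d=P_{\mathcal T}G+\mathcal P_k(P_{\mathcal T^\perp}G),\qquad \mathcal T=\mathcal T(X(i)),\quad G=G(X(i)),\tag{4}$$
and Step 4 searches along $P_{\mathcal T(W(i))}G(W(i))$. The iterates can now have rank $2k$. The constant $0.1235$ improves for this version too.

**Theorem 3 [Two-sided Matrix ALPS I].** *If $\delta_{3k}\le0.16$, then for all $i\ge1$,*
$$\|\mathcal A(W(i)-X^*)\|\le0.997\,\|\mathcal A(W(i-1)-X^*)\|+6\|\varepsilon\|.$$
*Moreover, $\|\mathcal A(X(i+1)-X^*)\|\le\|\mathcal A(W(i)-X^*)\|+\|\varepsilon\|$.*

All these errors have rank at most $3k$, so the bounds transfer to the Frobenius norm.

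## 6 Acceleration with Adaptive Memory

The analysis in [1] covers noiseless data and constant momentum; for momentum $1/4$, it requires $\delta_{4k}<0.1187$. The later analysis in [13] also keeps the momentum constant. We treat adaptive momentum as a step that cannot increase $f$, in the spirit of [14].

**Theorem 4 [Iteration invariant for Matrix ALPS II].** *If $\delta=\delta_{4k}\le0.28$, then Algorithm 2 satisfies*
$$\|\mathcal A(Q(i+1)-X^*)\|\le3.5\,\delta\,\|\mathcal A(Q(i)-X^*)\|+7.4\|\varepsilon\|.$$
*The right side also bounds $\|\mathcal A(X(i+1)-X^*)\|$.*

*If $\delta=\delta_{3k}\le0.28$, the same recursion holds for the iterates $X(i)$ of Algorithm 1, with or without the de-bias step.*

## 7 Discussion

Bounding each step of Matrix ALPS I separately in the Frobenius norm loses much of its recovery range. A potential that credits the de-bias step for the gradient it removes gives at least 85% of the optimal constant.

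The exact threshold between $0.5$ and $0.586$ remains open. We also do not know whether the constant $1/2$ is valid for two-sided projections.

## A Appendix

**A block decomposition.** Fix an iteration and drop its index. Let $\mathcal L$ be the space of matrices $Y$ with $P_{\mathcal S^\perp}Y\Pi^\perp=0$. It contains $X^*,X,V,W$, and its elements have rank at most $\dim\mathcal S+k\le3k$.

Each $Y\in\mathcal L$ is the orthogonal sum of five blocks:
$$Y_1=P_{\mathcal X}Y\Pi^\perp,\quad Y_2=P_{\mathcal X}Y\Pi,\quad Y_3=P_{\mathcal D}Y\Pi,\quad Y_4=P_{\mathcal D}Y\Pi^\perp,\quad Y_5=P_{\mathcal S^\perp}Y\Pi.$$
Let $H=P_{\mathcal L}\mathcal A^*\mathcal AP_{\mathcal L}$, viewed as an operator on $\mathcal L$. Put
$$E=X^*-X,\qquad w=P_{\mathcal L}\mathcal A^*\varepsilon,\qquad \hat g=P_{\mathcal L}G(X)=HE+w.$$
Then
$$E_4=0,\qquad\|\hat g_5\|\le\|\hat g_4\|.\tag{5}$$
The equality holds because $P_{\mathcal D}X=0$ and $X^*\Pi^\perp=0$. The inequality is the last claim of Lemma 2, applied to $P_{\mathcal X^\perp}G(X)$.

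### A.1 Proofs of Lemmas 1–3

*Lemma 1.* Let $d=PG(W)$, which we may assume is nonzero. Put $M=P\mathcal A^*\mathcal AP$ and $\xi=\|d\|^2/\langle d,Md\rangle$. Then $f(W)-f(X^+)=\xi\|d\|^2$ and $PG(X^+)=d-\xi Md$.

On the range of $P$ we have $M^2\preceq(l+L)M-lL\,I$. Hence
$$\|d-\xi Md\|^2=\xi^2\|Md\|^2-\|d\|^2\le\big((l+L)\xi-lL\xi^2-1\big)\|d\|^2.$$
The claim follows from $lL\xi^2+1\ge2\sqrt{lL}\,\xi$. ∎

*Lemma 2.* Since $Y\Pi$ has rank at most $k$, we have $\|R\|\le\|Y-Y\Pi\|$. The second claim follows from $W^TR=0$. Together they give
$$\|R\Pi\|^2+\|R\Pi^\perp\|^2\le\|W\Pi^\perp\|^2+\|R\Pi^\perp\|^2,$$
which is the third claim. ∎

*Lemma 3.* Use the identity
$$\|\mathcal A(Z+R)\|^2=(1+\eta)\|\mathcal AZ\|^2+(1+\eta^{-1})\|\mathcal AR\|^2-\eta\|\mathcal A(Z-R/\eta)\|^2.$$
The last two terms sum to at most $\big((1+\eta^{-1})L-\eta l\big)\|R\|^2\le0$.

For the final claim, write $Z-R/\eta=X^*-V'$ with $V'=\mathcal P_k(V)+(1+\eta^{-1})R$. The ordered singular values of $V'$ dominate those of $V$. So the distance from $V'$ to any matrix of rank at most $k$ is at least $\|R\|$. ∎

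### A.2 Proof of Lemma 4

Put
$$Z=X^*-V,\qquad R=V-W,\qquad g=HE,\qquad h=HZ,\qquad\omega=\|\varepsilon\|(\|E\|+\|\varepsilon\|).$$
The columns of $X,V,W$ lie in $\mathcal S$, so $Z_5=E_5$ and $R_5=0$. Also,
$$\Phi_i=\langle E,g\rangle+\tfrac32\big(\|E_3\|^2+\|E_5\|^2\big)+\tfrac95\big(\|g_1\|^2+\|g_2\|^2\big).\tag{6}$$
All implied constants below are absolute.

**Step 1: expansion and line search.** By (2), $\|w\|\le\sqrt3\|\varepsilon\|$ and $E-Z=\mu P_{\mathcal S}(g+w)$ with $0\le\mu\le1$. Hence $g$, $Z$ and $h$ have norm $O(\|E\|+\|\varepsilon\|)$.

The exact line search gives $\langle h+w,P_{\mathcal S}(g+w)\rangle=0$. Together with (5), this yields
$$\langle h,P_{\mathcal S}g\rangle=O(\omega),\qquad\langle h,E-Z\rangle=O(\omega),\qquad\|g_5\|^2\le\|g_4\|^2+O(\omega).\tag{7}$$

**Step 2: truncation.** We have $X^*-W=Z+R$ and $P_{\mathcal W^\perp}X^*=P_{\mathcal W^\perp}(Z+R)\Pi$. Therefore
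$$\Psi(W,\mathcal W)\le\langle Z,h\rangle+2\langle h,R\rangle+3\|R\|^2+\tfrac32\|E_5\|^2+\tfrac32\sum_{j=2,3}\|Z_j+R_j\|^2.\tag{8}$$
Since $V\Pi^\perp=-(Z_1+Z_4)$, Lemma 2 gives
$$\|Z_1\|^2+\|Z_4\|^2-\|R\|^2\ge0,\qquad\sum_{j=1,4}\langle R_j,Z_j+R_j\rangle=0.$$
Add $6$ times the first expression and $-2$ times the second to the right side of (8). Leave $\langle Z,h\rangle+\frac32\|E_5\|^2$ aside, and maximize each remaining block over $R_j$.

A block $j\in\{2,3\}$ contributes
$$\tfrac32\|Z_j\|^2+2\langle h_j+\tfrac32Z_j,R_j\rangle-\tfrac32\|R_j\|^2\ \le\ T_j:=\tfrac32\|Z_j\|^2+\tfrac23\|h_j+\tfrac32Z_j\|^2.$$
A block $j\in\{1,4\}$ contributes
$$6\|Z_j\|^2+2\langle h_j-Z_j,R_j\rangle-5\|R_j\|^2\ \le\ U_j:=6\|Z_j\|^2+\tfrac14\|h_j-Z_j\|^2.$$
Thus
$$\Psi(W,\mathcal W)\le\langle Z,h\rangle+\tfrac32\|E_5\|^2+U_1+T_2+T_3+U_4.\tag{9}$$

**Step 3: restricted isometry.** Change variables to
$$a=\tfrac12(3E-g),\quad b=\tfrac12(g-E),\quad u=\tfrac12(3Z-h),\quad v=\tfrac12(h-Z).$$
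Then $E=a+b$, $g=a+3b$, $Z=u+v$ and $h=u+3v$.

By (2), the operator $K=\frac14(3I-H)(H-I)$ satisfies $K\succeq\frac14(1-4\delta^2)I\succeq0$. Consequently,
$$\begin{aligned}\Theta&:=12\langle a,b\rangle-12\langle a,v\rangle+16\langle u,v\rangle\\&=12\langle E,KE\rangle-12\langle E,KZ\rangle+16\langle Z,KZ\rangle\\&=16\big\langle Z-\tfrac38E,K(Z-\tfrac38E)\big\rangle+\tfrac{39}4\langle E,KE\rangle\\&\ge\tfrac{39}{16}(1-4\delta^2)\|E\|^2.\end{aligned}\tag{10}$$

**Step 4: combining the constraints.** Define
$$J=\langle E,g\rangle-\langle Z,h\rangle+5\langle h,P_{\mathcal S}g\rangle-11\langle h,E-Z\rangle-\Theta.$$
Using the first line of (10), split each inner product over the five blocks, and write $J=\sum_jJ_j$. Then (6), (7) and (9) give
$$\Phi_i-\Psi(W,\mathcal W)\ge\Theta+\sum_{j=1}^5B_j-O(\omega),\tag{11}$$
where
$$\begin{aligned}B_1&=J_1-U_1+\tfrac95\|g_1\|^2,& B_2&=J_2-T_2+\tfrac95\|g_2\|^2,\\ B_3&=J_3-T_3+\tfrac32\|E_3\|^2,& B_4&=J_4-U_4-\tfrac{11}8\|g_4\|^2,\\ B_5&=J_5+\tfrac{11}8\|g_5\|^2.\end{aligned}$$
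By (10) and (11), it remains to show that $B_j\ge\|E_j\|^2/70$ for each $j$.

**Step 5: the five blocks.** Within block $j$, abbreviate $\|a_j\|^2$ by $a^2$, $\langle a_j,b_j\rangle$ by $ab$, and so on. For $j\le4$, substitution gives
$$J_j=a^2+3b^2+10u^2+30v^2-8ab-6au-6av+4bu+12bv+24uv,$$
$$T_j=\tfrac{17}3u^2+18uv+15v^2,\qquad U_j=6u^2+12uv+7v^2.$$
Completing squares,
$$J_j-T_j=\tfrac35(5v+u+2b-a)^2+\tfrac2{105}(14u-9a+3b)^2+\tfrac17(-8a^2-32ab+3b^2),$$
$$J_j-U_j=(2u+3v+b-\tfrac32a)^2+\tfrac1{56}(28v+3a+6b)^2+\tfrac1{56}(-79a^2-316ab+76b^2).$$

In block 5, we have $(P_{\mathcal S}g)_5=0$ and $Z_5=E_5$. So we may put $t=u-a=b-v$, and
$$J_5=-16ab+6at-14bt+16t^2=\big(4t+\tfrac14(3a-7b)\big)^2-\tfrac1{16}(3a-7b)^2-16ab.$$

Discard the squares that contain $u$, $v$ or $t$. In block 4, $E_4=0$ gives $a=-b$ and $g_4=2b$. Hence
$$B_4\ge\big(\tfrac{313}{56}-\tfrac{11}2\big)b^2\ge0.$$
In the other four blocks,
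$$\begin{aligned}B_1-\tfrac1{70}(a+b)^2&\ge\tfrac1{280}(105a^2+1436ab+4912b^2),\\ B_2-\tfrac1{70}(a+b)^2&\ge\tfrac1{70}(45a^2+434ab+1163b^2),\\ B_3-\tfrac1{70}(a+b)^2&\ge\tfrac1{70}(24a^2-112ab+134b^2),\\ B_5-\tfrac1{16}(a+b)^2&\ge\tfrac1{16}(12a^2-84ab+148b^2).\end{aligned}$$
The forms in parentheses have positive leading coefficients. Their determinants are
$$105\cdot4912-718^2=236,\qquad45\cdot1163-217^2=5246,$$
$$24\cdot134-56^2=80,\qquad12\cdot148-42^2=12.$$
All four forms are therefore positive definite, which completes the proof. ∎

### A.3 Proof of Theorem 1

Keep the notation of A.2, and let $X^+=X(i+1)$. Since $(\sqrt3-1)^{-2}>9/5$, Lemma 1 gives
$$f(X^+)+\tfrac95\|P_{\mathcal W}G(X^+)\|^2\le f(W).$$
We have $\|X^*-W\|\le2\|Z\|$, and the de-bias step size is at most $1$. So $X^*-W$ and $X^*-X^+$ have norm $O(\|E\|+\|\varepsilon\|)$. Deleting $\varepsilon$ from $f$ and $G$ therefore changes each side of the last inequality by $O(\omega)$.

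Adding $\frac32\|P_{\mathcal W^\perp}X^*\|^2$ to both sides gives
$$\Phi_{i+1}\le\Psi(W,\mathcal W)+O(\omega).$$
Now apply Lemma 4. By Young's inequality, the total $O(\omega)$ term is at most $e_i^2/560+C\|\varepsilon\|^2$ for an absolute constant $C$. Using (3),
$$\Phi_{i+1}\le\Phi_i-\Big(\tfrac1{80}+\tfrac{39}{16}(1-4\delta^2)\Big)e_i^2+C\|\varepsilon\|^2\le\rho^2\Phi_i+C\|\varepsilon\|^2.$$
Iterating and using (3) again, we obtain $e_i^2\le21\rho^{2i}e_0^2+2000C\|\varepsilon\|^2$. ∎

### A.4 Proof of Theorem 2

Let $I_j$ be the matrix whose only nonzero entry is a $1$ at position $(j,j)$, and let $\theta=10^{-3}$. Define a self-adjoint operator $M$ on $\mathbb R^{m\times n}$ as follows. On $\operatorname{span}(I_1,\dots,I_{k+1})$, its nonzero entries, up to symmetry, are
$$M_{jj}=10\ \ (j\le k),\qquad M_{k+1,k+1}=16,\qquad M_{k,k+1}=7,\qquad M_{1,k+1}=-\theta.$$
On the orthogonal complement, $M=13I$.

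The operator norm of $M-13I$ is at most $\sqrt{58}+\theta<13\cdot0.586$. Thus $\mathcal A=(M/13)^{1/2}$ has $\delta_r<0.586$ for all $r$. By scale invariance, we may compute with $\mathcal A^*\mathcal A=M$. Take
$$X^*=\frac{16}\theta(I_1+\dots+I_{k-1})+I_{k+1}.$$
Then
$$G(0)=\frac{160}\theta(I_1+\dots+I_{k-1})-\theta I_1+7I_k$$
has rank $k$. The first step size is $1/10$, so $V(0)=W(0)=G(0)/10$. Direct calculation gives
$$G(W(0))=(11.1-\theta^2/10)\,I_{k+1}.$$
The de-bias direction vanishes, and $X(1)=W(0)$.

The next step size is $1/16$. That step creates a diagonal entry at position $k+1$ of size less than $11.1/16<0.7$. The $k$ existing entries are all at least $0.7$, so truncation removes the new one. The de-bias direction vanishes again. Hence $X(2)=X(1)\ne X^*$, and the same iteration repeats forever. ∎

### A.5 Proof of Theorem 3

We need two preliminary facts.

First, if $V$ minimizes $f$ on a line containing $V'$, then
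$$\|\mathcal A(V-X^*)\|\le\|\mathcal A(V'-X^*)\|+\|\varepsilon\|.\tag{12}$$
Indeed, $\mathcal AV$ is the projection of $\mathcal AX^*+\varepsilon$ onto the image of that line, and this projection is nonexpansive.

Second, with $\delta=0.16$,
$$\|\mathcal AY\|^2\ge(1-\tfrac73\delta)\|Y\|^2\quad\text{whenever }\operatorname{rank}Y\le5k.\tag{13}$$
Comparisons of this kind appear in [15]. To prove (13), use the SVD to split $Y$ into five orthogonal pieces of rank at most $k$. The quadratic form $q(Y)=(1+\delta)\|Y\|^2-\|\mathcal AY\|^2$ lies between $0$ and $2\delta\|Y\|^2$ on matrices of rank at most $3k$. Let $s$ be the sum of its values on the five pieces.

Summing $q$ over the ten sums of three pieces gives $3s+3q(Y)\le12\delta\|Y\|^2$. Summing it over the ten differences of two pieces gives $5s-q(Y)\ge0$. Hence $q(Y)\le\frac{10}3\delta\|Y\|^2$, which is (13).

**Gradient step.** Put $l=0.84$, $L=1.16$ and $\beta=1-l/L=8/29$. Write $W=W(i-1)$, $X=X(i)$, $V=V(i)$ and $G=G(X)$.

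The matrix $N=P_{\mathcal T(W)^\perp}X^*$ has rank at most $k$. The space $\mathcal M=\mathcal T(W)\oplus\mathbb RN$ contains $X$ and $X^*$, and its elements have rank at most $3k$. Therefore
$$\|\varepsilon\|^2=f(X^*)\ge f(X)-2\langle G,X^*-X\rangle+l\|X^*-X\|^2\ge f(X)-\|P_{\mathcal M}G\|^2/l.$$
Let $d$ and $\mathcal T$ be as in (4). Since $P_{\mathcal T^\perp}N$ has rank at most $k$,
$$|\langle G,N\rangle|\le\|P_{\mathcal T}G\|\|P_{\mathcal T}N\|+\|\mathcal P_k(P_{\mathcal T^\perp}G)\|\|P_{\mathcal T^\perp}N\|\le\|d\|\|N\|.$$
Combining these bounds with Lemma 1 and $(\sqrt L-\sqrt l)^2\le L-l$ gives
$$\|d\|^2\ge\|P_{\mathcal M}G\|^2-\|P_{\mathcal T(W)}G\|^2\ge l\big(f(X)-\|\varepsilon\|^2\big)-(L-l)\big(f(W)-f(X)\big).$$
Since $\operatorname{rank}d\le3k$ and $\langle G,d\rangle=\|d\|^2$, we have $f(V)\le f(X)-\|d\|^2/L$. Thus $f(V)-\|\varepsilon\|^2\le\beta(f(W)-\|\varepsilon\|^2)$, which implies
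$$\|\mathcal A(V-X^*)\|\le\sqrt\beta\,\|\mathcal A(W-X^*)\|+3\|\varepsilon\|.$$

**Truncation.** Write
$$V=\big(\mathcal P_k(X)+\mu P_{\mathcal T}G\big)+\big(X-\mathcal P_k(X)\big)+\mu\mathcal P_k(P_{\mathcal T^\perp}G).$$
The three terms have ranks at most $2k$, $k$ and $k$. So $R=V-\mathcal P_k(V)$ has rank at most $3k$, and $X^*-V-R/\eta$ has rank at most $5k$.

By (13), Lemma 3 applies with upper constant $1.16$, lower constant $47/75$ and $\eta=2.6$. It gives
$$\|\mathcal A(W(i)-X^*)\|\le\sqrt{3.6}\,\|\mathcal A(V-X^*)\|.$$
Since $\sqrt{3.6\beta}<0.997$ and $3\sqrt{3.6}<6$, the recursion follows. The last claim is (12). ∎

### A.6 Proof of Theorem 4

For Algorithm 2, use the block decomposition with $(Q(i),\mathcal Q_i)$ in place of $(X,\mathcal X)$. The elements of $\mathcal L$ now have rank at most $4k$, and (5) still holds. For either algorithm, $H$ has spectrum in $[1-\delta,1+\delta]$. We may take $\eta=5/2$ in Lemma 3, because $3.5\cdot1.28\le6.25\cdot0.72$.

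Apply that lemma to $Z=E-\hat g$ and $R=\hat g_5$. By (5), block 4 of $Z-R/\eta$ is $-\hat g_4$, so $\|Z-R/\eta\|\ge\|R\|$. Moreover, $Z+R=X^*-V'$, where $V'=X+P_{\mathcal S}\hat g$ lies on the search line. Since $Z=(I-H)E-w$,
$$\|\mathcal A(V'-X^*)\|\le\sqrt{3.5}\,\big(\delta\|\mathcal AE\|+(1+\delta)\|\varepsilon\|\big).$$
Pass from $V'$ to $V$ by (12), and from $V$ to $W$ by a second use of Lemma 3. This gives
$$\|\mathcal A(W-X^*)\|\le3.5\,\delta\|\mathcal AE\|+\big(3.5(1+\delta)+\sqrt{3.5}\big)\|\varepsilon\|.$$
The momentum step and the de-bias step are both line searches through $W$. By (12), either one adds at most $\|\varepsilon\|$. Finally, $3.5\cdot1.28+\sqrt{3.5}+1<7.4$. ∎
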